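# PRICING AND INVENTORY CONTROL WITH LEADTIMES: THE LIMITS OF STRUCTURE UNDER MULTIPLICATIVE DEMAND

Claude

*Autonomous unpublished manuscript*

We ask how much of the base stock list price theory survives an order leadtime. The model is stationary and discounted, with linear demand, linear costs and full backlogging. The value function remains concave, and with a leadtime of one period the optimal price remains nonincreasing in the inventory level. For every longer leadtime and every discount factor, we characterize the continuous functions that optimal prices can approximate uniformly on a small cube of states, after a change of origin and scale. Only one restriction remains: moving stock due next period into current inventory never raises the price. With the outstanding orders held fixed, the price can thus approximate any continuous function of the inventory level, and so can the order quantity. In the same sense, and up to an affine term, the value function can approximate any continuous concave function. The instances depend on the target function. They use purely multiplicative demand, with a random factor confined to an arbitrarily small interval around one.

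---

A firm with more stock should charge no more and order no more. Federgruen and Heching (1999) established this principle for a periodic review system with instantaneous deliveries, where a base stock list price policy is optimal. Their theory accommodates both additive and multiplicative demand uncertainty. For a positive leadtime they observe that the state must include the outstanding orders, and they propose two approximate models in which the same structure holds. This paper determines how far the structure extends to the exact model.

Pang et al. (2012) obtained the closest earlier results. They treat *additive* demand over a finite horizon by means of $L^\natural$-concavity, the property used by Zipkin (2008) for lost sales systems. In their model the optimal price and order quantity are nonincreasing in the inventory level and in each outstanding order, with bounded sensitivities. Chen et al. (2014) and Maggiar and Sadighian (2017) apply the method to perishable goods and to removal decisions. Bernstein et al. (2016) develop a heuristic for the leadtime model, and Chen et al. (2024) show that constant orders with dynamic prices are asymptotically optimal for long leadtimes.

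One might expect the restriction to additive demand to be a limitation of the proof technique. Chen and Simchi-Levi (2004) showed that the form of the uncertainty matters under fixed order costs, but their problem is not concave. Ours is, and without a leadtime both forms lead to the same structure.

We show that the restriction is essential. Fix a leadtime of at least two periods and a discount factor. Consider stationary instances with linear costs and multiplicative linear demand, viewed on a small cube of states with suitable origin and scale. To any prescribed accuracy:

(i) the optimal price can be any continuous function that does not increase when stock due next period is received now;

(ii) the value function can be any continuous concave function, up to an affine term; and

(iii) the optimal order can be any continuous function of the cumulative supplies for the future periods within the leadtime.

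The conditions in (i) and (ii) are also necessary. The threshold of two periods is sharp, since prices are monotone under a leadtime of one period. We know of no earlier result of this kind for the model.

The question resembles that of Boldrin and Montrucchio (1986), who showed that any smooth map is the optimal policy of some concave growth model with a small enough discount factor. Baes et al. (2008) and Hempel et al. (2015) give analogues for parametric convex programs. From this literature we borrow two devices: convexification by a large quadratic term, and an auxiliary variable that represents a maximum. We also use the classical exact penalty argument. Those authors may choose a multivariate objective function freely. Here only a few scalars and the distribution of one random variable may be chosen, and the discount factor is given.

In §1 we specify the model and prove the properties that survive. Section 2 gives a three-period example that can be checked by hand. Section 3 contains the main theorem and its proof, and §4 discusses extensions and limitations.

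## 1. THE BASIC MODEL

Periods are numbered $t=0,1,\ldots$. An order placed at the start of period $t$ arrives at the start of period $t+L$, where $L\ge1$. After the current delivery has been received, let

$s_0$ = inventory level (negative if there is a backlog),

$s_l$ = $s_0$ plus all orders due within $l$ periods, $l=1,\ldots,L-1$,

$y$ = inventory position after ordering, so that the order quantity is $q=y-s_{L-1}\ge0$,

$p$ = price, chosen from $[p_{\min},p_{\max}]$.

The state space is $S=\{s:s_0\le\cdots\le s_{L-1}\}$. An extra unit in inventory, with the outstanding orders unchanged, raises *every* coordinate of $s$. Raising $s_0$ alone means receiving now a unit that was due next period.

**Assumption 1.** *Demand is $D_t=A_t-B_tp_t\ge0$. The pairs $(A_t,B_t)$ are bounded, independent and identically distributed, with $B_t\ge0$ and $\mathsf EB_t>0$.*

**Assumption 2.** *The unit order, holding and backlogging costs $c,h,b$ are positive, with $b>c$ and $p_{\min}\ge c$.*

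These conditions imply Assumptions 1–5 of Federgruen and Heching (1999). Those authors discount revenue by one additional period, which only rescales the prices.

Let $\alpha\in(0,1)$ be the discount factor, and let $G(s_0,p)=\mathsf E[h(s_0-D)^++b(D-s_0)^+]$. The maximum expected discounted profit satisfies $v(s)=\max_{p,\;y\ge s_{L-1}}J(s,p,y)$, where

$$J(s,p,y)=p\,\mathsf ED-c(y-s_{L-1})-G(s_0,p)+\alpha\,\mathsf Ev(s_1-D,\ldots,s_{L-1}-D,\,y-D).\tag{1}$$

We regard a strategy as a specification of each period's decisions as functions of the past random terms. The end-of-period inventory levels are

$$I_t=s_t-(D_0+\cdots+D_t)\quad(t<L),\qquad I_{t+L}=y_t-(D_t+\cdots+D_{t+L})\quad(t\ge0).\tag{2}$$

The following properties follow from standard arguments.

**Theorem 1.** (a) *The functions $v$ and $J$ are continuous and concave. An optimal decision exists in each state, and the optimal price $p^*(s)$ is unique.*

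(b) *The price $p^*(s)$ is nonincreasing in $s_0$ when the other coordinates are fixed. In particular, if $L=1$ it is nonincreasing in the inventory level.*

**Proof.** (a) Described by their orders and prices, the strategies form a convex set that does not depend on $s$. Each $I_t$ is affine in the state and the strategy, so expected profit is jointly concave. Hence $v$ is concave. It is bounded above, and it is finite because never ordering has finite cost. It is Lipschitz because, under fixed orders and prices, a change in $s$ changes each $I_t$ by at most the maximum norm of that change.

Thus $J$ is continuous and concave, and it tends to $-\infty$ as $y\to\infty$. The first term in (1) is strictly concave in $p$ and the others are jointly concave, so the optimal price is unique.

(b) Since $B\ge0$, the function $-G$ is supermodular in $(s_0,-p)$. If $L\ge2$, then $s_0$ appears in no other term of (1) and in no constraint on the decision. Hence $\max_yJ$ is supermodular in $(s_0,-p)$.

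If $L=1$, concavity of $v$ makes $J$ supermodular in $(s_0,y,-p)$ on the lattice $\{y\ge s_0\}$. Partial maximization over a lattice preserves supermodularity (Topkis 1978), so the same conclusion holds. In both cases the unique maximizing price is nonincreasing in $s_0$. □

## 2. A FINITE HORIZON EXAMPLE

A reversal of the usual relation between price and inventory needs only three periods and two demand outcomes.

**Proposition 1.** *Consider three periods with zero terminal value, and let $L=2$, $\alpha=0.8$, $c=57$, $h=1$, $b=150$. Let $D=\epsilon(133-p)$ for $97\le p\le121$, where $\epsilon$ equals $1$ or $3$ with equal probability. Suppose the system starts with $x$ units and nothing on order, where $|x-147|\le0.03$. Then the unique optimal initial price is $49+x/3$.*

**Proof.** Put $d=133-p\in[12,36]$. Expected revenue is $R(d)=2d(133-d)$, with $R'(d)=266-4d$. Only the first order, $q$, arrives in time to be useful.

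Suppose the last period starts with stock $x'$. Its profit increases in $d$ while $3d<x'$. It decreases thereafter, because $R'(d)+0.5-225<0$. The best $d$ is therefore the point of $[12,36]$ nearest to $x'/3$. The resulting concave value $V(x')$ has slope $150$ below $12$, slope $74.5$ on $(12,36)$, and slope $(R'(x'/3)-1)/3$ on $(36,108)$.

What remains is a concave program in $(d,q,d^{(3)},d^{(1)})$, where $d^{(i)}$ is the second period's decision after $\epsilon_0=i$. Write $x=147+3\Delta$ with $|\Delta|\le0.01$, and consider

$$d=35-\Delta,\qquad q=8-4\Delta,\qquad d^{(3)}=14+2\Delta,\qquad d^{(1)}=36.$$

There is no stockout in the first period. In the table below, $n$ is a supergradient of $-I^+-150I^-$ at $I_1$, and $m$ is a supergradient of $V$ at $I_1+q$.

| $(\epsilon_0,\epsilon_1)$ | $I_1$ | $I_1+q$ | $n$ | $m$ | $M=n+0.8m$ |
|---|---|---|---|---|---|
| $(3,3)$ | $0$ | $8-4\Delta$ | $(2-52\Delta)/3$ | $150$ | $(362-52\Delta)/3$ |
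| $(3,1)$ | $28+4\Delta$ | $36$ | $-1$ | $73.75+45\Delta$ | $58+36\Delta$ |
| $(1,3)$ | $4+4\Delta$ | $12$ | $-1$ | $81.5-45\Delta$ | $64.2-36\Delta$ |
| $(1,1)$ | $76+4\Delta$ | $84$ | $-1$ | $51$ | $39.8$ |

These choices give a supergradient of the objective with components

$$\begin{aligned}
d:&\quad R'(d)+2-0.2(3M_{33}+3M_{31}+M_{13}+M_{11})=0,\\
q:&\quad -57+0.16(m_{33}+m_{31}+m_{13}+m_{11})=0,\\
d^{(3)}:&\quad 0.4\,[R'(d^{(3)})-(3M_{33}+M_{31})/2]=0,\\
d^{(1)}:&\quad 0.4\,[R'(36)-(3M_{13}+M_{11})/2]=0.4(5.8+54\Delta)>0.
\end{aligned}$$

Since $d^{(1)}$ is at its upper bound, the solution is optimal. The initial price is $98+\Delta=49+x/3$, and it is unique by strict concavity of $R$. □

The optimal plan keeps two scenarios at kinks of $V$. In one of them the final stock is $q+x-d-108$. In the other, the second period's price responds to the inventory level, and the final stock is $q+\frac23(x-3d)$. Holding both constant forces $d$ to fall as $x$ rises. The factor $\frac23$ comes from a price response multiplied by a random term. We now exploit such factors systematically.

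## 3. THE INFINITE HORIZON DISCOUNTED PROBLEM

Fix $L\ge2$, $\alpha\in(0,1)$ and $\chi\in(0,1)$. Let $\mathcal M$ be the class of instances with this leadtime and discount factor that satisfy Assumptions 1 and 2 and have

$$D=\epsilon d,\qquad d=(p^0-p)/\kappa,\qquad \kappa>0,$$

where $\epsilon$ takes finitely many values in $[1-\chi,1+\chi]$.

Let $Z=[0,1]^L$, with elements $z=(z_0,z')$ and $z'=(z_1,\ldots,z_{L-1})$. A *window* is a cube $\bar s+\delta Z\subset S$ with $\delta>0$.

**Theorem 2.** *Let $P$, $F$ and $Q$ be continuous functions on $Z$.*

(a) *$P$ is nonincreasing in $z_0$ if and only if, for every $e>0$, there are an instance in $\mathcal M$, a window, and constants $\bar p$ and $\lambda>0$ such that*

$$|\lambda[p^*(\bar s+\delta z)-\bar p]-P(z)|\le e\qquad(z\in Z).$$

(b) *$F$ is concave if and only if, for every $e>0$, there are an instance in $\mathcal M$, a window, an affine function $\Lambda$ and a constant $\lambda>0$ such that*

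$$|\lambda v(\bar s+\delta z)-\Lambda(z)-F(z)|\le e\qquad(z\in Z).$$

(c) *Suppose $Q$ depends only on $z'$. For every $e>0$ there are an instance in $\mathcal M$, a window and a constant $\bar q$ such that every optimal order $q$ in state $\bar s+\delta z$ satisfies*

$$|(q-\bar q)/\delta-Q(z)|\le e\qquad(z\in Z).$$

**Corollary 1.** *Within $\mathcal M$, and with the outstanding orders fixed, the optimal price can rise and fall any prescribed finite number of times as the inventory level increases. So can the optimal order. The order can also increase by more than any prescribed multiple of an increase in inventory. Finally, $v$ need not be supermodular, and hence need not be $L^\natural$-concave.*

**Proof.** Along the diagonal of $Z$ only the inventory level changes. Apply (a) or (c) to an oscillating or a steeply increasing function of $z_1$. For the last statement, apply (b) to $F(z)=-(z_0+z_1)^2$. □

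The proof of Theorem 2 has three parts. We first reduce the problem to one whose discount factor is at our disposal. We then choose the distribution of $\epsilon$ so that $J$ has prescribed kinks near one point. Finally, we select the kinks to produce $P$, $F$ or $Q$.

### 3.1. Reduction to Periods of Peak Demand

Set

$$\nu=\frac{\chi}{400(L+1)}<\frac1{1200},\qquad Y=[(L+1)(1-4\nu),\,(L+1)(1+35\nu)].$$

The price range will correspond to $d\in[1,1+30\nu]$.

The *peak problem* is specified by a finitely supported distribution $\mu$ on $[1-4\nu,1+4\nu]$ and by scalars

$$\beta,\theta\in(0,1),\qquad|\rho|\le0.01,\qquad\bar d\in[1+20\nu,1+21\nu].$$

Let $r(d)=(d-\bar d)^2/(200\nu)-\rho d$, and define

$$C(s,d,y)=\inf\ \mathsf E\sum_{t\ge0}\beta^t\,[\,r(d_t)+\beta^L\theta y_t+I_t^-\,].\tag{3}$$

Here the $\epsilon_t$ are independent with distribution $\mu$, $D_t=\epsilon_td_t$, and $I_t$ is given by (2). The infimum is over strategies with $d_t\in[1,1+30\nu]$, $y_t\in Y$ and $(d_0,y_0)=(d,y)$.

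**Lemma 1.** *There is a $\beta_0>0$, depending only on $L$ and $\alpha$, with the following property. For every peak problem with $\beta\le\beta_0$, some instance in $\mathcal M$ and some affine function $\Lambda_0$ satisfy*

$$J(s,\,p^0-\kappa d,\,y)=\Lambda_0(s)-(\beta/\alpha)\,C(s,d,y)$$

*at all feasible points with $y\in Y$ and $s_l\ge(l+1)(1-4\nu)$, $l=0,\ldots,L-1$.*

**Proof.** Put $\eta=\beta/\alpha$, which is less than one for small $\beta$. With probability $\eta$ a period is a *peak*, and $\epsilon$ is drawn from $\mu$. Otherwise it is a *slump*, and $\epsilon=1-40(L+1)\nu$. Let $\bar\epsilon$ be the mean of this mixture, and set

$$h=c=\frac{\eta\beta^L\theta}{1-\alpha+\alpha^L},\qquad b=1-c,\qquad k=h\sum_{l=0}^L\alpha^l-\alpha c,$$

$$\kappa=\frac{\eta}{200\nu\bar\epsilon},\qquad p^0=\frac\eta{\bar\epsilon}\Big(\rho+\frac{\bar d}{100\nu}\Big)-k.$$

Every price in the range is at least $\eta-Lc$. Since $c/\eta\to0$ as $\beta\to0$, Assumption 2 holds for small $\beta$.

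We next rewrite the profit, using (2) and the identities

$$hI^++bI^-=hI+I^-,\qquad q_t=y_t-y_{t-1}+D_{t-1}\quad(t\ge1).$$

After terms are collected, $y_t$ carries the unit cost $c(1-\alpha)+h\alpha^L=\eta\beta^L\theta$, and $D_t$ earns $p_t+k$ per unit. Also, $\bar\epsilon d(p^0-\kappa d+k)$ equals $-\eta r(d)$ plus a constant. The profit is therefore an affine function of $s$ minus

$$\mathsf E\sum_{t\ge0}\alpha^t\,[\,\eta r(d_t)+\eta\beta^L\theta y_t+I_t^-\,].\tag{4}$$

Peak demands lie in $[1-4\nu,1+35\nu]$. Slump demands lie in $[0.9,\,1+35\nu-40(L+1)\nu]$. Since $Y$ has length less than $0.1$, any choice of positions $y_t\in Y$ gives positive orders for $t\ge1$.

Projecting each $y_t$ onto $Y$, with prices unchanged, does not increase (4). Above $Y$, stock prevents no backlog. Below $Y$, each added unit prevents a unit of backlog in period $t+L$ whenever periods $t,\ldots,t+L$ are all peaks. This saves at least $\alpha^L\eta^{L+1}=\eta\beta^L$, which exceeds the unit cost. We may thus restrict all $y_t$ to $Y$.

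Let $T$ be the first slump period. Any $n\le L+1$ demands that include a slump sum to at most $n(1-4\nu)$. Hence $I_t^-=0$ for $T\le t\le T+L$, and the other terms of (4) fall into two groups.

The first group consists of the decision costs for $t>T$ and the backlogs for $t>T+L$. It involves only decisions made after a slump, and it does not involve $s$. Its infimum is a constant.

The second group consists of the decision costs for $t\le T$ and the backlogs for $t<T$. It involves only decisions made before any slump is observed. Since $\Pr(T\ge t)=\eta^t$ and $\Pr(T>t)=\eta^{t+1}$, its expectation is $\eta$ times the objective in (3). □

We now identify the optimal prices in periods $1,\ldots,L$ of the peak problem. Introduce the coordinates

$$\zeta=(\zeta_0,\ldots,\zeta_L)=(d,\ s_1-d,\ s_2-s_1,\ \ldots,\ y-s_{L-1}).\tag{5}$$

For $L=2$ this reads $(d,\,s_1-d,\,y-s_1)$. It is an invertible linear function of $(s_1,\ldots,s_{L-1},d,y)$. Let $\Omega$ be the open box

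$$\zeta_0-1\in(20\nu,21\nu),\qquad\zeta_l-1\in(10\nu,11\nu)\ \ (0<l<L),\qquad\zeta_L-1\in(-4\nu,-3\nu).$$

Define

$$X_0=\zeta_0,\qquad X_{t+1}=\zeta_{t+1}+(1-\epsilon_t)X_t.\tag{6}$$

On $\Omega$, induction gives $|(1-\epsilon_t)X_t|<5\nu$. Consequently,

$$1+5\nu<X_t<1+16\nu\quad(0<t<L),\qquad X_L<1+2\nu.\tag{7}$$

Finally, with $x\vee1=\max(x,1)$, let

$$g(x)=r(x\vee1)+\mathsf E\,[\epsilon(x\vee1)-x]^+.$$

**Lemma 2.** *Suppose $\beta\le0.01$, $\mu(\epsilon=1)\ge0.49$ and $\mu(\epsilon>1)\le0.01$. Then, for $\zeta\in\Omega$,*

$$C=r(d)+\beta^L\theta y+\mathsf E(\epsilon d-s_0)^++\sum_{t=1}^L\beta^t\,\mathsf Eg(X_t)+\beta^{L+1}\mathcal R(\zeta),\tag{8}$$

*where $\mathcal R$ is Lipschitz with constant $3L$ in the maximum norm. The right derivative of $g$ satisfies $-1\le g'(x)<0$ for $x\le1+16\nu$.*

**Proof.** Suppose a period starts with inventory $x\le1+16\nu$, and consider its cost $r(d)+\mathsf E(\epsilon d-x)^+$ as a function of $d$. For $d>x\vee1$, the slope is at least $-0.22+0.49$. For $1\le d<x$, only values $\epsilon>1$ can cause a backlog, so the slope is at most $-0.03+0.011=-0.019$.

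With all other decisions fixed, a unit change in $d$ changes later discounted costs by at most $1.01\beta/(1-\beta)<0.011$. Replacing $d$ by $x\vee1$ therefore never increases the total cost.

Apply this replacement successively in periods $1,\ldots,L$. By (6) and (7), period $t$ then starts with inventory $X_t$ and uses $d_t=X_t\vee1$. This gives (8), with

$$\mathcal R(\zeta)=\inf\ \mathsf E\sum_{t\ge1}\beta^{t-1}\big[\theta y_t+(D_t+\cdots+D_{t+L}-y_t)^++r(d_{t+L})\big].$$

The vector $\zeta$ enters this expression only through $D_1,\ldots,D_L$. Each of these is Lipschitz in $\zeta$ with constant $2$, and $2L/(1-\beta)\le3L$.

For $x<1$ we have $g'(x)=-\mu(\epsilon>x)\in[-1,-0.49]$. For $1\le x\le1+16\nu$ we have $g'(x)=r'(x)+\mathsf E(\epsilon-1)^+\in[-0.22,-0.02]$. □

### 3.2. Prescribing the Kinks of the Profit Function

We use local coordinates $(z,u,w)$ around a base point:

$$s=\bar s+\delta z,\qquad d=\bar d+\delta u,\qquad y=\bar y+\delta w.\tag{9}$$

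By applying the linear map (5) to $(z,u,w)$, we regard linear forms in $\zeta$ also as linear forms in $(z',u,w)$. Let

$$\ell=\sum_{l=0}^L\nu^{L-l}\zeta_l.$$

Its coefficients on $w$ and $u$ are $1$ and $\nu^L-\nu^{L-1}$. Both are nonzero.

**Proposition 2.** *Let $\Phi$ be a maximum of finitely many affine functions, either all of $(z',u)$ or all of $(z',w)$. Let $\Psi(x)=\sum_ia_i(x-t_i)^+$ be a finite, possibly empty, sum with $a_i>0$. There are a constant $\tau>0$ and a finite convex function $H(z,u,w)$ with the following properties.*

(a) *We have*

$$H\ge\tau\,[\Psi((1+\nu)u-z_0)+\Phi]+|\ell-\tau\Phi|,$$

*with equality wherever $\ell=\tau\Phi$.*

(b) *For every compact set $K$ and every $e>0$, there are an instance in $\mathcal M$, a base point, constants $\delta,\lambda>0$ and an affine function $\Lambda$ such that, for all $(z,u,w)\in K$, the point (9) is feasible and*

$$|\Lambda(z)-\lambda J(s,\,p^0-\kappa d,\,y)-H(z,u,w)|\le e.$$

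**Proof.** *Step 1: Affine functions as demand paths.* If $\epsilon_t=1-m_t$ for $t=0,\ldots,L-1$, then (6) gives

$$X_L=\zeta_L+m_{L-1}\zeta_{L-1}+m_{L-1}m_{L-2}\zeta_{L-2}+\cdots+m_{L-1}\cdots m_0\,\zeta_0.\tag{10}$$

Every form $\sum c_l\zeta_l$ with positive coefficients is $c_L$ times a form of this kind, with $m_t=c_t/c_{t+1}$. For $\ell$, all these ratios equal $\nu$.

Write $\Phi=\max_{1\le j\le n}\phi_j$, where the $\phi_j$ have distinct linear parts. For sufficiently small $\tau>0$ we can then write

$$\ell-\tau\phi_j=k_j(\ell_j-f_j).$$

Here $k_j\in[\frac12,2]$, $f_j$ is a constant, and $\ell_j$ has the form (10) with multipliers $m^j_t\in(0,2\nu)$.

The forms $\ell_j$ are distinct. Indeed, if $\ell_i=\ell_j$, comparing coefficients on the decision variable absent from $\Phi$ gives $k_i=k_j$. Then $\phi_i$ and $\phi_j$ have the same linear part.

Define

$$H=\tau\Psi((1+\nu)u-z_0)+\ell+4\sum_{j=1}^n(f_j-\ell_j)^+.$$

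The last term equals $\sum_j(4/k_j)(\tau\phi_j-\ell)^+$. It vanishes when $\ell\ge\tau\Phi$, and otherwise it is at least $2(\tau\Phi-\ell)$. This proves (a).

*Step 2: The distribution.* A point $\bar\zeta\in\Omega$, chosen in Step 3, determines $\bar d,\bar s_1,\ldots,\bar s_{L-1},\bar y$. Put $\bar s_0=(1+\nu)\bar d$. This base point satisfies strictly all the feasibility constraints and all the inequalities in Lemma 1. Hence, for small $\delta$, so do the points (9) with $(z,u,w)\in K$.

The distribution $\mu$ has four kinds of atoms:

| Kind | Values | Mass |
|---|---|---|
| Carrier | the distinct numbers among the $1-m^j_t$ | $\pi$ each |
| Test | $\ell_j(\bar\zeta)+\delta f_j$, for $j=1,\ldots,n$ | $\pi$ each |
| Upper | $1+\nu-\delta t_i/\bar d$ | $\beta^L\omega\tau a_i$ |
| Unit | $1$ | the remainder |

Here $\pi$ is chosen so that the carrier and test atoms have total mass $\frac12$, and $\omega=\pi^{L+1}/4$. By (6) and (7), $\ell_j(\bar\zeta)\in(1-4\nu,1)$. Thus $\mu$ satisfies the hypotheses of Lemmas 1 and 2 when $\beta$ and $\delta$ are small.

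We keep the atoms as separate labels even if their values coincide. A *path* is a sequence of $L$ labels. *Path $j$* is the sequence of carriers $1-m^j_0,\ldots,1-m^j_{L-1}$. It has probability $\pi^L$, and along it $X_L=\ell_j(\zeta)$.

*Step 3: Excluding unintended kinks.* Set $\delta=0$ and $\zeta=\bar\zeta$. Along any path, each $X_t$ is a polynomial in $\bar\zeta$. The multiplier $1-\epsilon_t$ has degree one for a test atom and is constant otherwise.

By induction from (6), $X_t$ either has degree at least two, or is a linear form in $\bar\zeta_0,\ldots,\bar\zeta_t$ with coefficient one on $\bar\zeta_t$. In particular, $X_L$ is nonconstant.

Suppose $X_{t+1}$ is linear with a nonzero coefficient on $\bar\zeta_t$. Then $X_t$ must be linear, and the multiplier must be a constant equal to that coefficient. Working backward from $t=L-1$, we find that $X_L$ equals the polynomial $\ell_j(\bar\zeta)$ only on path $j$.

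The zero sets of finitely many nonzero polynomials cannot cover $\Omega$. We may therefore fix $\bar\zeta\in\Omega$ such that, at $\delta=0$,

$$X_L\text{ differs from the value of every atom, except for path }j\text{ and test atom }j.\tag{11}$$

This choice does not depend on $\beta$, $\rho$ or $\theta$.

*Step 4: Expansion.* Fix $\beta,\rho,\theta$, substitute (9) into (8), and let $\delta\to0$. All estimates below are uniform on $K$.

Only upper atoms cause a backlog in period $0$, so

$$\mathsf E(\epsilon d-s_0)^+=\delta\beta^L\omega\tau\,\Psi((1+\nu)u-z_0)+O(\delta^2).$$

Write $\sum_t\beta^t\mathsf Eg(X_t)$ as a finite sum over paths and atoms. Path $j$ followed by test atom $j$ contributes exactly

$$\beta^L\pi^{L+1}\delta\,(f_j-\ell_j)^+=4\delta\beta^L\omega\,(f_j-\ell_j)^+,$$

where $\ell_j$ is evaluated at $(z,u,w)$. By (7) and (11), every other term is a polynomial in $(\delta,\delta z,\delta u,\delta w)$ for small $\delta$. Consequently,

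$$\begin{aligned}
C={}&\Lambda_\delta(z)+\delta(\sigma_uu+\sigma_ww)+\delta\beta^L\omega\,(H-\ell)\\
&+\beta^{L+1}[\mathcal R(\zeta)-\mathcal R(\bar\zeta)]+O(\delta^2),
\end{aligned}\tag{12}$$

where $\Lambda_\delta$ is affine and

$$\sigma_u=-\rho+\sum_{t=1}^L\beta^t\,\mathsf E\Big[g'(X_t)\frac{\partial X_t}{\partial d}\Big],\qquad\sigma_w=\beta^L\,[\theta+\mathsf Eg'(X_L)].$$

These coefficients are evaluated at the base point with $\delta=0$. The right derivative $g'$ is the correct one, because each of the $n$ separated terms has right derivative zero at its kink.

*Step 5: Choice of the scalars.* The coefficient $\sigma_u$ does not depend on $\theta$ and is continuous in $\rho$. Since $|g'|\le1$ and $|\partial X_t/\partial d|\le2$, we have $|\sigma_u+\rho|\le3\beta$. For small $\beta$, the intermediate value theorem thus gives a $\rho\in[-0.01,0.01]$ with

$$\sigma_u=\beta^L\omega\,(\nu^L-\nu^{L-1}).$$

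Next put $\theta=\omega-\mathsf Eg'(X_L)$, so that $\sigma_w=\beta^L\omega$. By Lemma 2, $\theta>0$. On path $1$ we have $-g'(X_L)=\mu(\epsilon>X_L)\le1-\pi$, because test atom $1$ equals $X_L$. Hence $\theta\le\omega+1-\pi^{L+1}<1$.

With these choices, $\sigma_uu+\sigma_ww$ differs from $\beta^L\omega\ell$ by a linear function of $z$. By (12), $C/(\delta\beta^L\omega)$ equals $H$ plus an affine function of $z$ plus two errors.

The error due to $\mathcal R$ is at most $3L\beta/\omega$ times a constant that depends only on $K$. Choose $\beta$ to make it at most $e/2$. The other error tends to zero with $\delta$, so choose $\delta$ to make it at most $e/2$ as well. Lemma 1 now gives (b), with $\lambda=\alpha/(\delta\beta^{L+1}\omega)$. □

### 3.3. Proof of Theorem 2

The conditions on $P$ and $F$ are necessary by Theorem 1, since monotonicity and concavity are preserved under uniform limits.

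For sufficiency, write $\gamma=1+\nu$. The decision variable absent from $\Phi$ can always be chosen so that $\ell=\tau\Phi$. Proposition 2(a) therefore has the following consequence. If $\Phi$ is a function of $(z',u)$, the minimizers of $H(z,\cdot,\cdot)$ are exactly the pairs in which $u$ minimizes

$$\Psi(\gamma u-z_0)+\Phi(z',u)\tag{13}$$

and $w$ solves $\ell=\tau\Phi$. The minimum of $H$ is $\tau$ times that of (13). If $\Phi$ is a function of $(z',w)$ and $\Psi=0$, the same holds with the roles of $u$ and $w$ exchanged.

In each case below, these minimizers exist and are bounded uniformly in $z\in Z$. Since $J$ is concave, Proposition 2(b) and Lemma 3 of the Appendix then transfer the minimizers and minimum values of $H$, to any accuracy, to an instance in $\mathcal M$. It remains to choose $\Psi$ and $\Phi$.

(a) Extend $P$ to $\Re^L$ by composing it with the projection onto $Z$. Then smooth it by convolution and subtract a small positive multiple of $z_0$. We may thus assume that $P$ is smooth and that $\partial P/\partial z_0$ lies between two negative constants.

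Put $U=-P/N$, with $N$ so large that $\partial U/\partial z_0\le1/(2\gamma)$. For fixed $z'$, the map $z_0\mapsto U(z_0,z')$ has an inverse $W(z',\cdot)$ on $\Re$. The function $W$ is smooth, with $\partial W/\partial u\ge2\gamma$. Choose $M>\max_Z|U|$, and define

$$\Phi_0(z',u)=\gamma\int_0^u[W(z',t)-\gamma t]\,dt+N'\|z'\|_2^2.$$

Its second derivative in $u$ is at least $\gamma^2$. For large $N'$, its Hessian is therefore positive definite on $[0,1]^{L-1}\times[-M,M]$. The function

$$\tfrac12(\gamma u-z_0)^2+\Phi_0(z',u)\tag{14}$$

has derivative $\gamma[W(z',u)-z_0]$ in $u$. Its unique minimizer is thus $U(z)$.

Let $\underline x=-\gamma M-1$. On $Z\times[-M,M]$, and up to a function of $z_0$ alone, (14) equals

$$\int_{\underline x}^\infty(\gamma u-z_0-t)^+dt+[\Phi_0(z',u)+\underline x\gamma u].$$

Approximate the integral by Riemann sums, which have the form $\Psi(\gamma u-z_0)$. Approximate the bracket by maxima $\Phi$ of finitely many tangent planes. By Lemma 3, we can arrange that every minimizer of (13) is within $e/(2N)$ of $U(z)$, for all $z\in Z$.

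We then obtain an instance whose optimal $u$ is within $e/N$ of $U(z)$ throughout $Z$. The price is $\bar p-\kappa\delta u$, where $\bar p=p^0-\kappa\bar d$. The assertion follows with scale factor $N/(\kappa\delta)$.

(b) A continuous concave function on $Z$ is a uniform limit of minima of finitely many affine functions. We may assume that $F$ is such a minimum, defined on all of $\Re^L$. Let $N$ exceed its Lipschitz constant in $z_0$, and take

$$\Psi(x)=2Nx^+,\qquad\Phi(z',u)=-F(\gamma u,z')-N\gamma u.$$

Then (13) equals $N|\gamma u-z_0|-F(\gamma u,z')-Nz_0$. Its unique minimizer is $u=z_0/\gamma$, so

$$\min_{u,w}H=-\tau[F(z)+Nz_0].$$

Thus $\Lambda(z)-\lambda v(\bar s+\delta z)$ can be made uniformly as close to this function as desired. Dividing by $-\tau$ and absorbing $Nz_0$ into the affine term proves (b).

(c) We may assume that $Q$ is a polynomial in $z'$. Choose $M>1+\max_Z|Q|$. For large $N$, the function

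$$[w-z_{L-1}-Q(z')]^2+N\|z'\|_2^2$$

is convex on $[0,1]^{L-1}\times[-M,M]$. Its unique minimizer is $w=z_{L-1}+Q(z')$.

Approximate it by a maximum $\Phi(z',w)$ of tangent planes, and take $\Psi=0$. As in (a), we obtain an instance in which every optimal $w$ is within $e$ of this minimizer. The order quantity is $\bar y-\bar s_{L-1}+\delta(w-z_{L-1})$, which proves (c). □

## 4. EXTENSIONS AND LIMITATIONS

Theorem 2 does not depend on demand being discrete. Replace $\epsilon$ by $\epsilon+\sigma\xi$, where $\xi$ is independent and has a smooth density supported in $[-1,1]$. In both systems we may let strategies observe all past pairs $(\epsilon_t,\xi_t)$, which does not change the optimal values. Under identical orders and prices, $I_t$ changes by at most $2\sigma(t+1)$ and each period's revenue changes by $O(\sigma)$. Hence $J$ changes uniformly by $O(\sigma)$. Proposition 2(b), and therefore Theorem 2, also hold for random factors with smooth densities supported in $[1-\chi,1+\chi]$.

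Nor does the theorem require a large departure from additive demand. In the constructed instances,

$$D=d+(\epsilon-1)+(\epsilon-1)(d-1).$$

The first two terms form an additive model of the kind studied by Pang et al. (2012). In absolute value, the third is at most $30\nu$ times the additive error, and $\nu$ can be arbitrarily small. No positive bound on the relative size of this interaction term can therefore guarantee monotone prices.

Our results concern the shape of exactly optimal policies. The windows are small relative to mean demand, peak periods are rare, and the ratio $b/h$ is large. We do not claim that the windows contain recurrent states, or that monotone heuristics lose a substantial share of profit. The three parts of Theorem 2 use different instances. We have not characterized the price and order rules that can occur together, nor the dependence of the order on $s_0$ when the other coordinates are fixed.

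## APPENDIX

The proof of Theorem 2 uses the following standard stability property.

**Lemma 3.** *Let $\mathcal B=[-M,M]^k$, and let $f$ be continuous on $Z\times\mathcal B$. Suppose that, for every $z$, all minimizers of $f(z,\cdot)$ lie in the interior of $\mathcal B$. Let each $f_n(z,\cdot)$ be continuous and convex on a convex set containing $\mathcal B$, and suppose $f_n\to f$ uniformly on $Z\times\mathcal B$. Then:*

(a) *for large $n$ and all $z$, the function $f_n(z,\cdot)$ attains its minimum, and only in $\mathcal B$;*

(b) *the minimum values converge uniformly in $z$; and*

(c) *if $z_n\to z$ and $x_n$ minimizes $f_n(z_n,\cdot)$, then every limit point of $\{x_n\}$ minimizes $f(z,\cdot)$.*

**Proof.** The minimum of $f(z,\cdot)$ over the boundary of $\mathcal B$ exceeds its minimum over $\mathcal B$ by a positive continuous function of $z$. This gap is bounded away from zero on $Z$.

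For large $n$ and every $z$, some interior point therefore has a smaller value of $f_n(z,\cdot)$ than every boundary point. By convexity, it also has a smaller value than every point outside $\mathcal B$. This proves (a). Parts (b) and (c) follow from uniform convergence and the continuity of $f$. □
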